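# HARD-EDGE PARAMETRIC STATISTICS OF MAXIMUM-ENTROPY CONDUCTORS: NO BOUNDED NUMBER OF PARAMETER VALUES SUFFICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the largest transmission eigenvalues of a metallic conductor in the maximum-entropy model, perturbed by a weak scatterer placed in series with it. We take the many-channel limit, with $\beta=1,2,4$. At two parameter values the statistics are always those of Macêdo's Brownian motion model. For every $k\ge2$, however, we construct two smooth one-parameter perturbations whose spectra have the same joint law at any $k$ values, while the probabilities of nearly perfect transmission at $k+1$ suitable values differ by more than any prescribed factor. We also find all universality classes of the model: two perturbations are equivalent if and only if they assign the same Hermitian volume to every finite set of parameter values.

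PACS numbers: 72.10.Bg, 05.60.+w, 05.40.+j

---

The energy levels of a chaotic system respond to an extended perturbation in a way that depends on a single scale [1]. Macêdo [2] carried this idea over to the transmission eigenvalues of a disordered conductor, whose spectrum ends at a hard edge. He proposed a Brownian motion model and solved it for $\beta=2$. After rescaling, its two-point function contains no property of the sample or of the perturbation. The underlying kernel is now called the extended Bessel kernel [3], and a related chiral two-matrix model describes Dirac spectra [4].

More recent work goes beyond two parameter values. Vianna [5] constructed a multiparameter hard-edge limit for determinants of perturbed complex random matrices, with a law fixed by the covariance of the perturbations. Unlike the covariance of Hermitian perturbations, this covariance can be complex. For Gaussian fields in the chiral unitary class, its imaginary part enters the mean winding number of the determinant [6] and the density of zero modes over a plane of parameters [7].

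This letter answers two questions raised by these results. How many parameter values must be observed together to fix the statistics? Which features of a perturbation can the spectrum detect at all? We show that no bounded number suffices, even for one parameter, and we give a complete set of invariants. The covariance itself turns out not to be an invariant.

We use the global maximum-entropy model [2,8] with $N$ channels. The reflection matrix $r$ is a complex $M\times M$ matrix. For $\beta=1$ it is symmetric and for $\beta=2$ it is unrestricted, with $M=N$. For $\beta=4$ it is antisymmetric, with $M=2N$; each channel then has two indices, and degenerate singular values are counted once. The *normal form* of such a matrix is the real diagonal matrix of its singular values, tensored with $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ if $\beta=4$.

The matrix $r$ is obtained from its normal form by an independent rotation $r\mapsto UrU'$. Here $U$ is Haar unitary, and $U'=U^T$ for $\beta=1,4$, while $U'$ is an independent Haar unitary for $\beta=2$. The singular values are $\sqrt{1-T_i}$, and the variables $\lambda_i=1/T_i-1$ have density proportional to
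$$
\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i e^{-\beta c\lambda_i/2}. \tag{1}
$$
This is Eq. (2) of Ref. 2 with $\alpha=0$. We put $\rho_0=2\sqrt{Nc}/\pi$ and let $N\to\infty$ with $\sqrt N\ll\rho_0\le N$.

The perturbation is a scatterer in series with the conductor. It has a deterministic reflection matrix $Z=Z_N(u)$ of the same symmetry as $r$, where $u$ ranges over any set. The total reflection matrix is
$$
r(u)=(1-ZZ^\dagger)^{-1/2}(r+Z)(1+Z^\dagger r)^{-1}(1-Z^\dagger Z)^{1/2}. \tag{2}
$$
Its rescaled levels are $x_i(u)=\rho_0\sqrt{\lambda_i(u)}$, in increasing order. We assume that
$$
\|Z_N(u)\|_{\rm op}\to0,\qquad \frac{\rho_0^2}{2NM}\,{\rm tr}\,Z_N(u)Z_N(v)^\dagger\to\langle z(u),z(v)\rangle \tag{3}
$$
for some vectors $z(u)$ in a complex Hilbert space.

Every map $z$ into $\mathbb C^d$ occurs in this way. Take $d$ groups of $\lfloor N/d\rfloor$ channels, and give the channels of group $a$ the reflection amplitude $z_a(u)$ times a suitable constant of order $\sqrt N/\rho_0$.

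For a finite set $S=\{u_0,\dots,u_m\}$ define the squared Hermitian volume
$$
V(S)=\det\big[\langle z(u_i)-z(u_0),\,z(u_j)-z(u_0)\rangle\big]_{i,j=1}^m . \tag{4}
$$
It does not depend on the ordering of $S$. It equals $1$ for a single point and the squared distance for a pair.

Our results are the following. They hold for $\beta=1,2,4$ in the model (1)–(3). The first is preparatory.

**(I)** *On each finite set of parameter values, the levels converge jointly in law to a limit $P_z$ that depends only on $\beta$ and the Gram matrix of $z$. At two values $u,v$, this is the hard-edge limit of the stationary Brownian motion model of Ref. 2, at rescaled separation $\delta\hat u^2=\|z(u)-z(v)\|^2$.*

**(II)** *On a finite set $F$ of parameter values, $P_z=P_{z'}$ if and only if $V(S)=V'(S)$ for all nonempty $S\subset F$.*

**(III)** *For every $k\ge2$ and $\Lambda>0$ there are two smooth curves $[0,k-1]\to\mathbb C^k$ whose laws agree on every set of at most $k$ parameter values, and for which the limiting probabilities of an event*
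$$
x_1(u_0)\le t,\quad x_1(u_1)\le t,\quad\dots,\quad x_1(u_k)\le t \tag{5}
$$
*differ by a factor greater than $\Lambda$, for suitable $u_0,\dots,u_k$ and $t>0$.*

When the Gram matrix is real, distances determine all volumes, so the two-value laws contain everything. For a complex Gram matrix they do not. As an illustration, take two parameters, write $w=u_1+iu_2$, and let
$$
z(u)=\Big(\sqrt{\tfrac{1+\kappa}2}\,w,\ \sqrt{\tfrac{1-\kappa}2}\,\bar w\Big),\qquad 0\le\kappa\le1 .
$$
Then $\delta\hat u^2=|u-v|^2$ for every $\kappa$, whereas $V(\{0,u,v\})=(1-\kappa^2)(u_1v_2-u_2v_1)^2$. By (II), the spectra at any three non-collinear points determine $\kappa$. This is the kind of dependence that Ref. 7 detects through the density of zero modes. Result (III) shows that for curved perturbations the difference can be hidden to arbitrarily high order.

We turn to the proofs. For (I) we rotate to the singular basis and truncate, as Vianna [5] does for determinants. The sufficiency in (II) uses a theorem of Chatterjee, Ghosh, Gurjar and Raj [9], which extends work of Loewy [10]. The example in (III) does not need that theorem. It is akin to the long cycles that make determinantal processes hard to learn from small minors [11].

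We begin with the unperturbed levels. Put $\ell_i=x_i^2$, $y_i=1/\ell_i$ and $b=\beta\pi^2/8$, so that the exponential weight in (1) is $\exp(-(b/N)\sum\ell_i)$. Let $\mathcal L$ be the space of nonincreasing, nonnegative, summable sequences, with the distance $\sum|y_i-y_i'|$. Finite sequences are padded with zeros.

By Theorem 1 of Ramírez and Rider [12], with their parameter $a=2/\beta-1$, any fixed number of the lowest $\ell_i$ converge jointly in law. The limits satisfy $0<\ell_1<\ell_2<\cdots$ almost surely.

To control the remaining levels, let $H_s=\sum_i(\ell_i+s)^{-1}$ for $s>0$. Integration by parts against the vector field $\ell_i/(\ell_i+s)$ gives
$$
s\,E\Big[\sum_i\frac1{(\ell_i+s)^2}+\beta\sum_{i<j}\frac1{(\ell_i+s)(\ell_j+s)}\Big]=\frac bN\,E\sum_i\frac{\ell_i}{\ell_i+s}\le b .
$$
Since $\beta\ge1$, it follows that
$$
E H_s^2\le 2b/s . \tag{6}
$$
If $H_L<1/2$, then fewer than $L$ of the $\ell_i$ lie below $L$, and $\sum_{i>L}y_i\le2H_L$. The tails are therefore small in probability, uniformly in $N$, and $y$ converges in law in $\mathcal L$.

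Adding $s$ to all the $\ell_i$ multiplies their density by $e^{-bs}$. Hence $\ell_1$ is exponential with rate $b$ and is independent of the differences $\mu_i=\ell_i-\ell_1$, $i\ge2$. This property passes to the limit.

We shall also need that
$$
(1/a,0,0,\dots)\ \text{ lies in the support of the limiting law of } y,\ \text{ for every } a>0. \tag{7}
$$
Fix $\delta>0$. By the shift property and (6),
$$
\Pr\Big(\ell_1\in[s,s+\delta],\ \sum_{i\ge2}y_i\le\delta\Big)\ge e^{-bs}\big(1-e^{-b\delta}-\delta^{-1}\sqrt{2b/s}\big).
$$
Choose $s>a$ so that the right side is positive. Lowering $\ell_1$ by $s-a$ with the other levels fixed increases the density. The same bound therefore holds with $\ell_1\in[a,a+\delta]$. This event is closed in $\mathcal L$ and the bound is independent of $N$, which proves (7).

Next we examine the perturbation. Let $\Gamma$ be an infinite matrix of independent standard complex Gaussians. Define
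$$
G=\Gamma+\Gamma^T,\qquad G=\sqrt2\,\Gamma,\qquad G=(\Gamma-\Gamma^T)/\sqrt2
$$
for $\beta=1,2,4$ respectively. For $z\in\mathbb C^d$ put $A(z)=\sum_a z_aG^{(a)}$, with independent copies $G^{(a)}$ of $G$. The joint law of several such matrices depends only on the Gram matrix of the vectors, and mutually orthogonal families of vectors give independent families of matrices. Let $\xi(z)$ be the $(1,1)$ entry of $A(z)$, or the $(1,2)$ entry if $\beta=4$. Then
$$
E\,\xi(z)\overline{\xi(z')}=(4/\beta)\langle z,z'\rangle . \tag{8}
$$

In the singular basis of $r$, the matrices $\rho_0Z_N(u)$ have the joint law of $A_N(u)=\rho_0UZ_N(u)U'$ and are independent of the levels. We need three properties of this family.

First, its law is unchanged when the rows and columns of channel $i$ are multiplied by a phase $t_i$.

Second, its corners of fixed size converge jointly in law to those of $A(z(u))$. A fixed number of rows of $U$ can be written as $(\Gamma_1\Gamma_1^\dagger)^{-1/2}\Gamma_1$, where $\Gamma_1$ is a rectangular standard Gaussian matrix and $\Gamma_1\Gamma_1^\dagger/M\to1$. Up to factors tending to the identity, the corner is thus $(\rho_0/M)\Gamma_1Z_N(u)\Gamma_2^T$. Here $\Gamma_2=\Gamma_1$, except for $\beta=2$, when it is an independent copy.

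A real linear functional of these corners is a centered quadratic form in real Gaussians, and its operator norm tends to zero by (3). Diagonalizing the form and applying the central limit theorem shows that it is asymptotically normal. By Wick's rule and (3), the limiting covariances are those of $A(z(u))$.

Third, let $\Delta$ be a $p\times p$ minor of $A_N(u)$, or a principal $2p\times2p$ Pfaffian if $\beta=4$. Then
$$
E|\Delta|^2\le C^p\,p!\,, \tag{9}
$$
with $C$ independent of $p$ and $N$. To see this, put $\rho_0Z_N(u)$ in normal form. Its singular values satisfy $\sum\sigma_j^2\le C_1N^2$. The Cauchy–Binet formula, or its Pfaffian version, gives
$$
\Delta=\sum_{|T|=p}d_T\prod_{j\in T}\sigma_j .
$$
For $\beta=1,2$, the coefficient $d_T$ is a $p\times p$ minor of $U$ times one of $U'$. For $\beta=4$, it is a $2p\times2p$ minor of $U$. Multiplying the columns of $U$ by phases shows that different $d_T$ are orthogonal.

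For $\beta=4$ we have $E|d_T|^2=\binom{2N}{2p}^{-1}\le\binom Np^{-2}$. For $\beta=1,2$, the quantity $E|d_T|^2$ is at most the fourth absolute moment of a minor of $U$. The QR decomposition of an $N\times p$ Gaussian matrix gives this moment as
$$
\prod_{j=1}^p\frac{j(j+1)}{(N-j+1)(N-j+2)}\le(p+1)\binom Np^{-2}.
$$
In all cases $E|\Delta|^2\le(p+1)(p/N)^{2p}(C_1N^2)^p/p!$, which implies (9).

By Fatou's lemma, (9) also holds for $A(z)$, uniformly for bounded $z$. Thus the $N$-channel corners of Gaussian matrices $A(z_N(u))$ have all three properties whenever the Gram matrix of $z_N$ converges to that of $z$.

We can now construct the limit. Introduce Grassmann generators $\theta_1,\theta_2,\dots$, and declare their ordered monomials orthonormal. To a matrix $X$ associate
$$
\omega_X=\sum_{i,j}X_{ij}\theta_{2i-1}\theta_{2j}\quad(\beta=1,2),\qquad \omega_X=\sum_{i<j}X_{ij}\theta_i\theta_j\quad(\beta=4).
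$$
Up to sign, the nonzero coefficients of $\omega_X^p/p!$ are the minors or Pfaffians just considered. Passing to the normal form shows that $\|\omega_X^p/p!\|^2$ is the elementary symmetric polynomial $e_p$ of the squared singular values.

For a finite set $S$ of channels, let $A_S$ be the principal submatrix of $A$, and put $y_S=\prod_{i\in S}y_i$. Let $*_S$ be the linear map that sends each ordered monomial in the generators of $S$ to the complementary ordered monomial in those generators. Define
$$
W_q=\sum_{|S|\ge q}y_S^{1/2}\,*_S\frac{\omega_{A_S}^{|S|-q}}{(|S|-q)!},\qquad \Phi_{y,A}(m)=\sum_{q\ge0}m^q\|W_q\|^2 . \tag{10}
$$

Suppose that $y$ has $N$ nonzero entries, and let $D$ be the normal form with singular values $y_i^{-1/2}$. Expand
$$
e^{\omega_D+\omega_A}=\prod_{i\le N}\big(1+y_i^{-1/2}\theta_{2i-1}\theta_{2i}\big)\,e^{\omega_A},
$$
and let $S$ be the set of factors from which $1$ is chosen. The part of degree $2(N-q)$, complemented and multiplied by $\prod y_i^{1/2}$, is $W_q$. Therefore
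$$
\Phi_{y,A}(m)=\prod_{i\le N}y_i\,\big(m+s_i(D+A)^2\big), \tag{11}
$$
where the $s_i$ are the singular values.

Now let $A$ be random, with phase invariance and the bound (9). For a fixed monomial, its coefficients in the different terms $S$ of (10) transform under different characters of the phases $t_i$. These terms are therefore orthogonal in mean square. A term with $|S|=n$ has at most $4^n$ coefficients.

Let $W_q^{(L)}$ be the sum restricted to $S\subset\{1,\dots,L\}$. For each $R>0$ we obtain
$$
E\sum_qR^q\|W_q-W_q^{(L)}\|^2\le\Big(\sum_{i>L}y_i\Big)\sum_{n\ge1}C_R^{\,n}\,n!\,e_{n-1}(y). \tag{12}
$$
On a compact subset of $\mathcal L$ the tails of $y$ are uniformly small. Hence, for every $\eta>0$, we have $\prod_i(1+ty_i)\le C_\eta e^{\eta t}$ for all $t\ge0$. Taking $t=n/\eta$ gives $n!\,e_n(y)\le C_\eta(e\eta)^n$. The last sum in (12) is thus bounded, and (12) tends to zero as $L\to\infty$, uniformly on the compact set.

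It follows that (10) defines a random entire function for every $y\in\mathcal L$. By the Cauchy–Schwarz inequality, $E\sup_{|m|\le R}|\Phi-\Phi^{(L)}|\to0$ with the same uniformity, where $\Phi^{(L)}$ is the truncated function. Each truncation is a continuous function of $y_1,\dots,y_L$ and of a fixed corner of $A$. Consequently, if $y^N\to y$ in $\mathcal L$, then
$$
\big(\Phi_{y^N,A_N(u)}\big)_u\longrightarrow\big(\Phi_{y,A(z(u))}\big)_u \tag{13}
$$
in law, for locally uniform convergence. The same argument shows that the law of the right side is continuous in $y$.

The limit is almost surely nonzero at $m=0$. Indeed, replace $A$ by $\zeta A$. The estimates above make $W_0$ an entire function of $\zeta$, equal to $1$ at $\zeta=0$, so it has finitely many zeros on the unit circle. Its law is the same at all points of that circle. By Fubini's theorem, $W_0\ne0$ almost surely at $\zeta=1$.

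By (11) and Hurwitz's theorem, the zeros of $\Phi_{y,A(z(u))}$ are negative. Write them as $-x_i(u)^2$, with $x_i(u)=\infty$ if there are fewer than $i$ zeros. Let $Q_z(y)$ be the joint law of the $x_i(u)$. Hurwitz's theorem and (13) show that the singular values of $D+A_N(u)$ converge in law to $Q_z(y)$, and that $Q_z(y)$ is weakly continuous in $y$. Equation (11) with one channel gives
$$
x_1(u)=\big|\sqrt a+\xi(z(u))\big|\qquad\text{when } y=(1/a,0,0,\dots). \tag{14}
$$

For the conductor, the inverse squared singular values of $\rho_0r$ are $1/\ell_i+1/\rho_0^2$. Their distance in $\mathcal L$ from $(1/\ell_i)$ is $N/\rho_0^2\to0$. By (2), the singular values of $r(u)$ and $r+Z$ agree up to factors $1+O(\|Z\|_{\rm op})$. Finally, $\rho_0\sqrt{\lambda_i(u)}$ and $\rho_0\sqrt{1-T_i(u)}$ have the same limit. This proves the convergence in (I), with
$$
P_z=E\,Q_z(y), \tag{15}
$$
the average being over the limiting law of $y$.

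There is a second way to reach $P_z$, which displays its symmetries. Let $X$ be the $N$-channel corner of $\sqrt{\nu_N}\,G$. In all three classes the Jacobian for singular values is $\prod x_i\prod_{i<j}|x_i^2-x_j^2|^\beta$. For a suitable $\nu_N$ proportional to $N$, the squared singular values of $X$ therefore have exactly the law of the $\ell_i$. By (13), the singular values of $X+A(z(u))$ converge to $P_z$, where $A$ is independent of $X$ and restricted to $N$ channels. We draw three consequences.

The first is translation invariance. Represent $X+A(z(u))$ as $A(\hat z(u))$, with $\hat z(u)=(\sqrt{\nu_N},z(u))$. Decompose
$$
\hat z(u)=(1+c_u)\,\hat z(u_0)+z_N(u),\qquad z_N(u)\perp\hat z(u_0).
$$
Then $c_u=O(1/N)$, and the Gram matrix of $z_N$ is that of $z-z(u_0)$ up to $O(1/N)$. The matrix $A(\hat z(u_0))$ is a copy of $X$ multiplied by $1+O(1/N)$, and it is independent of the $A(z_N(u))$. Hence
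$$
P_z=P_{z-z(u_0)} . \tag{16}
$$

The second completes (I). Consider the stationary matrix Ornstein–Uhlenbeck process with marginal $X$ and noise $G\sqrt{d\tau}$. By (8), its singular values are driven by independent noises of variance $(2/\beta)d\tau$. They form a reversible diffusion with generator
$$
\beta^{-1}\sum_i\big(\partial_i^2+(\partial_i\ln P_0)\,\partial_i\big),
$$
where $P_0$ is their equilibrium density. This is Eq. (6) of Ref. 2 in rescaled variables, with $\tau=\delta\hat u^2$. At time $\tau$ the matrix is $(1+O(1/N))(X+A(z_N))$, with $\|z_N\|^2\to\tau$. Together with (16), this proves the second assertion of (I).

The third is invariance under an operation that we call a *twist*. Suppose that $F=I\sqcup J$ and that
$$
z(u)=w+\zeta(u)\quad(u\in J),
$$
where every $\zeta(u)$ is orthogonal to $w$ and to all $z(v)$ with $v\in I$. The twist conjugates the Gram matrix of the $\zeta(u)$, keeping these orthogonality relations and everything else fixed.

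To see that $P_z$ is unchanged, condition on $X$, $A(w)$ and the $A(z(v))$, $v\in I$. The matrices $A(\zeta(u))$ are independent of these, and their joint law is rotation invariant. In computing the spectra on $J$, we may therefore replace $X+A(w)$ by its normal form $D$. Since $D$ is real, $D+A(\zeta(u))$ and $D+\overline{A(\zeta(u))}$ have the same singular values. The conjugated matrices form a Gaussian family with the conjugate Gram matrix, as required. Conjugation of the whole Gram matrix is the special case $I=\emptyset$, $w=0$.

We now prove (II). Write $F=\{u_0,\dots,u_m\}$ and $z_j=z(u_j)$. By (16) we may assume $z_0=z_0'=0$. Put
$$
K_{ij}=1+\langle z_i,z_j\rangle,\qquad 0\le i,j\le m, \tag{17}
$$
and define $K'$ likewise. This is the Gram matrix of the vectors $f+z_j$, where $f$ is a unit vector orthogonal to all the $z_j$. Its principal minors are squared norms of exterior products of these vectors. Subtracting one factor from all the others gives, for nonempty $S$ not containing $u_0$,
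$$
\det K_{S\cup\{u_0\}}=V(S\cup\{u_0\}),\qquad \det K_S=V(S)+V(S\cup\{u_0\}). \tag{18}
$$
Equality of all volumes is therefore equivalent to equality of all principal minors of $K$ and $K'$.

Suppose that $P_z=P_{z'}$. Since $z_0=0$, the spectrum at $u_0$ is $(y_i^{-1/2})$. Thus $Q_z(y)$ is the conditional law given this spectrum, and $Q_z(y)=Q_{z'}(y)$ for almost every $y$. By continuity, equality holds on the whole support. By (7) and (14), the vector $(|\sqrt a+\xi(z_j)|)_{j}$ then has the same law for $z$ and $z'$, for every $a>0$.

Take $a=|g|^2$, where $g$ is an independent circular complex Gaussian of variance $4/\beta$. The phase of $g$ can be absorbed into $\xi$. For $t_j\ge0$, Gaussian integration gives
$$
E\exp\Big(-\frac\beta4\sum_jt_j|g+\xi(z_j)|^2\Big)=\det\big(1+{\rm diag}(t)K\big)^{-1}.
$$
The coefficients of the determinant, as a polynomial in the $t_j$, are the principal minors of $K$. This proves necessity.

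For sufficiency we state the theorem of Ref. 9. Two square matrices are *diagonally equivalent* if one is obtained from the other, or from its transpose, by conjugation with an invertible diagonal matrix. A *cut* is a partition of the indices into two sets of size at least two, for which both off-diagonal blocks have rank at most one. The corresponding *cut-transpose* is
$$
\begin{pmatrix}B_1&p_1q_1^T\\ p_2q_2^T&B_2\end{pmatrix}\longmapsto\begin{pmatrix}B_1&p_1p_2^T\\ q_1q_2^T&B_2^T\end{pmatrix}. \tag{19}
$$
The theorem says that two irreducible matrices over a field have the same principal minors if and only if a finite sequence of cut-transposes takes one to a matrix diagonally equivalent to the other.

It is immediate from (19) that the diagonal equivalence class of the result depends only on the class of the original matrix and on the unordered partition. Row $0$ and column $0$ of (17) consist of ones, so $K$ and $K'$ are irreducible.

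Consider a cut $I\sqcup J$ of $K$, with $0\in I$. Every row of the $I\times J$ block is a multiple of row $0$. Thus $\langle z_i,z_j\rangle$ is independent of $j\in J$, for each $i\in I$. All the $z_j$ with $j\in J$ therefore have the same projection $w$ on the span of the $z_i$, $i\in I$.

We may take $q_1$ and $p_2$ in (19) to be vectors of ones. The cut-transpose then conjugates the $J\times J$ block and leaves the rest unchanged. This is a twist with $\zeta_j=z_j-w$, and the result again has the form (17).

If $K$ and $K'$ have the same principal minors, a sequence of twists therefore takes $K$ to a matrix of the form (17) that is diagonally equivalent to $K'$. The row of ones forces the diagonal matrix to be scalar, so we arrive at $K'$ or its complex conjugate. Hence $P_z=P_{z'}$, and (II) is proved.

It remains to construct the example in (III). Put $n=k-1$, and let $f_0,\dots,f_n$ be the standard basis of $\mathbb C^k$. Choose a smooth real function $\varphi$ that vanishes outside $(-1,1)$, with $\varphi(0)=\varphi(\pm\frac12)=1$. For $0\le u\le n$ set
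$$
z^\pm(u)=e^{2\pi iu/3}\varphi(u)f_0+\sum_{j=1}^{n-1}\varphi(u-j)f_j+e^{\pm2\pi i(n-u)/3}\varphi(u-n)f_n . \tag{20}
$$
This describes $k$ weak barriers switched on and off in succession. The reflection phases of the first and last barriers rotate, and the two perturbations differ only in the sense of the last rotation. The required curves are $\varepsilon z^\pm$, with $\varepsilon>0$ chosen below.

Take any $k$ parameter values. If $k=2$, the two curves give the same distance, so their laws agree by (I). If $k\ge3$, at least one of the following holds.

(a) At most one value lies in $(n-1,n]$. The last coordinate is then nonzero for at most one value, so the two Gram matrices are equal.

(b) At most one value lies in $[0,1)$. Since $\overline{z^-}$ and $z^+$ differ only in the phase of the coordinate along $f_0$, the two Gram matrices are complex conjugates.

(c) Each of these two intervals contains at least two values. At most $n-3$ values remain, so one of the $n-2$ intervals $(j,j+1)$, $1\le j\le n-2$, is empty. To its left, $z^-=z^+$ lies in the span of $f_0,\dots,f_j$. To its right, $z^-=\overline{z^+}$ lies in the span of $f_{j+1},\dots,f_n$. The two configurations differ by a twist with $w=0$.

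In each case the laws agree, for every $\varepsilon$.

Now take the $k+1$ values $u_0,\dots,u_k$ to be $0,\frac12,\frac32,\dots,n-\frac12,n$. Their volume $V^\pm$ is the squared modulus of the determinant with rows $(1,z^\pm(u_j))$. With $\gamma=e^{i\pi/3}$, the vectors satisfy
$$
\gamma z^\pm(0)-\sum_{j=0}^{n-1}(-1)^jz^\pm\big(j+\tfrac12\big)+(-1)^{n-1}\gamma^{\pm1}z^\pm(n)=0 .
$$
The vectors other than $z^\pm(0)$ form a triangular matrix whose diagonal entries have modulus one. Using the relation as a row operation gives
$$
V^\pm=|\gamma-\gamma^{\pm1}|^2\quad(n\text{ even}),\qquad V^\pm=|\gamma+\gamma^{\pm1}-1|^2\quad(n\text{ odd}). \tag{21}
$$
For either parity, one volume is $3$ and the other is $0$.

We finally evaluate the probability of (5), with $t=\varepsilon\delta$. Let $z$ be either curve, translated by (16) so that $z(u_0)=0$. Equation (10) gives
$$
\Phi_{y,\varepsilon A}(m)=\Phi_{\varepsilon^2y,A}(m/\varepsilon^2).
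$$
Write $\ell_1=\varepsilon^2a$, and recall that $\ell_1$ is exponential and independent of the $\mu_i$. Almost surely $\sum_{i\ge2}1/\mu_i<\infty$, so for fixed $a>0$ we have $\varepsilon^2y\to(1/a,0,0,\dots)$ in $\mathcal L$. Continuity of $Q_z$, Eq. (14) and bounded convergence give
$$
\lim_{\varepsilon\to0}\varepsilon^{-2}P_{\varepsilon z}\big(x_1(u_j)\le\varepsilon\delta,\ 0\le j\le k\big)
=b\int_0^{\delta^2}\Pr\big(|\sqrt a+\xi(z(u_j))|\le\delta,\ 1\le j\le k\big)\,da . \tag{22}
$$

Let $d$ be the complex rank of $z(u_1),\dots,z(u_k)$. The event in the integral forces $|\xi(z(u_j))|\le2\delta$ for all $j$. It is implied by $a\le\delta^2/4$ together with $|\xi(z(u_j))|\le\delta/2$ for all $j$. For small $\delta$, the right side of (22) therefore lies between two positive multiples of $\delta^{2+2d}$.

By (21), one curve has $d=k$ and the other has $d\le k-1$. The ratio of the two limits is at least a positive constant times $\delta^{-2}$. Choosing first $\delta$ and then $\varepsilon$ small enough makes the ratio of the probabilities exceed $\Lambda$. This proves (III).

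To summarize, for weak scatterers in series with a maximum-entropy conductor, the two-value universality proposed in Ref. 2 holds in all three symmetry classes. A description by distances alone already fails at three values. The joint law at $k$ values carries exactly the information in the Hermitian volumes of their subsets, and for every $k$ there are smooth one-parameter perturbations that first become distinguishable at $k+1$ values. We have not treated $\alpha\ne0$, or perturbations that act throughout the interior of the sample.
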